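# Some list-decodable codes for high noise have no optimal-rate puncturings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rudra and Wootters proved that a random puncturing of any $q$-ary linear code of distance $1-\varepsilon^2$ is list decodable up to radius $1-5\varepsilon$ at rate $\Omega(\varepsilon/(\log q\,\log^5(1/\varepsilon)))$. They asked whether the logarithms can be removed. We show that one of them must stay. There are linear codes of distance $1-\varepsilon^2$, over fields exponentially large in their dimension, for which *every* puncturing of rate above $C\varepsilon/\log(1/\varepsilon)$ has exponentially large lists at this radius. Capacity over these fields is about $5\varepsilon$.

This bound is tight. For every linear code of distance $1-\varepsilon^2$, over every finite field, sampling coordinates independently at random achieves rate $\Omega(\varepsilon/\log(1/\varepsilon))$ with list size $1/\varepsilon$. More generally, for $2\varepsilon\le\alpha<1$, the best rate that can be guaranteed over all fields at radius $1-\alpha$ is $\Theta(\alpha\log(\alpha/\varepsilon)/\log(1/\varepsilon))$. For nonlinear codes with $q\ge 1+2/\varepsilon^2$, the denominator becomes $\log q$.

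## 1 Introduction

A code of relative distance $1-\varepsilon^2$ is list decodable at every radius below $1-\varepsilon$, by the Johnson bound. Its rate is at most about $\varepsilon^2$, while codes over large alphabets can be list decoded at radius $1-\varepsilon$ with rate about $\varepsilon$.

Rudra and Wootters [RW14] discovered that most of this gap can be closed by deleting coordinates. If the original code (the *mother code*) is linear with distance $1-\varepsilon^2$, then a random puncturing of rate
$$\Omega\left(\frac{\varepsilon}{\log q\,\log^5(1/\varepsilon)}\right)$$
is $(1-5\varepsilon,1/\varepsilon)$-list decodable with constant probability. Their argument also covers nonlinear codes [RW15]. They left the removal of the logarithms as their main open problem, and singled out the factor $\log q$.

**Structured mother codes.** Randomly punctured Reed–Solomon codes over suitable fields lose nothing: they achieve capacity [BGM23, GZ23, AGL24]. The results of Ferber, Kwan and Sauermann [FKS22] and of Goldberg, Shangguan and Tamo [GST23] apply to more general mother codes and give rate $\Omega(\varepsilon)$. However, they need the agreement between codewords to be exponentially small in $1/\varepsilon$. Guruswami and Mosheiff [GM22] reach capacity when the distance is exponentially close, in the list size, to $1-1/q$. These results suggest the following question.

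**Question 1.** *Does every linear code of distance $1-\varepsilon^2$ have a puncturing of rate $\Omega(\varepsilon)$ that is list decodable up to radius $1-O(\varepsilon)$?*

**Arbitrary mother codes.** Under the original distance hypothesis, we know of no published improvement of the rate in [RW14], and of no obstruction beyond capacity. Lund and Potukuchi [LP20] prove an analogue for list recovery at radii bounded away from $1$, and it also loses a factor $\log q$.

**Question 2.** *What is the best rate that distance alone guarantees, and must it decay with $q$?*

**Our results.** The answer to Question 1 is no, even if the puncturing is chosen optimally and the lists may have any subexponential size. For each prime power $p$, we construct linear codes of distance arbitrarily close to $1-1/p^2$, over huge fields, whose puncturings all obey the capacity bound for an alphabet of size $p$. Taking $p\approx1/\varepsilon$ limits the rate to $O(\varepsilon/\log(1/\varepsilon))$.

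We answer Question 2 up to absolute constants by proving a matching positive result. At radius $1-5\varepsilon$, the rates are as follows.

| Mother codes of distance $1-\varepsilon^2$ | [RW14, RW15] | Best possible guarantee (this paper) |
|---|---|---|
| Linear, worst case over all fields | $\Omega\big(\varepsilon/(\log q\,\log^5(1/\varepsilon))\big)$ | $\Theta\big(\varepsilon/\log(1/\varepsilon)\big)$ |
| Arbitrary, $q\ge1+2/\varepsilon^2$ | $\Omega\big(\varepsilon/(\log q\,\log^5(1/\varepsilon))\big)$ | $\Theta(\varepsilon/\log q)$ |

The positive result holds at every radius below the Johnson radius $1-\varepsilon$ of the mother code.

The linear lower bound for all puncturings uses fields exponentially large in the dimension. For random puncturings, we also prove it over fields of size $\varepsilon^{-11}$, in bounded dimension. We do not treat the small-alphabet regime $q<1/\varepsilon^2$ of [RW14].

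**Relationship to known large lists.** Our starting point is the example of Ben-Sasson, Kopparty and Radhakrishnan [BKR10], in which the subspace polynomials of hyperplanes form a large list at the Johnson radius. Wachter-Zeh [Wac13] developed its rank-metric form. Alrabiah, Goyal and Guruswami [AGG26] recently obtained superpolynomial lists just past this radius for Reed–Solomon codes of rate $1/p^2$.

Those results concern a fixed code at or beyond its Johnson radius. We work inside the Johnson radius, where the mother code has short lists, and must show that every sufficiently short puncturing creates long ones.

### 1.1 Approach and organization

Section 2 fixes notation and Section 3 outlines the proofs. Section 4 states the results. We prove the lower bound in Section 5 and the matching upper bound in Section 6. Appendix A contains two simpler examples.

## 2 Preliminaries

Let $\mathcal C\subseteq\Sigma^m$ be a code with $|\Sigma|=q$. For $S=(S_1,\dots,S_n)\in[m]^n$, write $c_S=(c(S_1),\dots,c(S_n))$. The **puncturing** $\mathcal C_S$ encodes $c\in\mathcal C$ as $c_S$, and its **rate** is $\log_q|\mathcal C|/n$.

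We allow repeated coordinates, so our lower bounds cover sampling both with and without replacement. A **random puncturing** has $S$ uniform in $[m]^n$, as in [RW14].

The puncturing is **$(\rho,L)$-list decodable** if, for every $z\in\Sigma^n$, at most $L$ words $c\in\mathcal C$ satisfy $d(c_S,z)\le\rho$. Thus we count codewords of the mother code. When $c\mapsto c_S$ is injective, these are the usual notions of rate and list size.

### 2.1 Notation

Distances, weights and agreements are relative. We write $H_p$ for the $p$-ary entropy and $D(\alpha\|\beta)$ for the binary relative entropy in nats. For $\alpha\ge\beta$,
$$1-H_p(1-\alpha)=\frac{D(\alpha\|1/p)}{\ln p},\qquad D(\alpha\|\beta)\le\alpha\ln\frac\alpha\beta. \tag{1}$$

We use McDiarmid's inequality [McD89], which includes Hoeffding's. Suppose a function $f$ of independent variables changes by at most $\mu_i$ when its $i$th argument changes. Then each of the events $f\ge\mathbb Ef+s$ and $f\le\mathbb Ef-s$ has probability at most $\exp(-2s^2/\sum_i\mu_i^2)$.

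The next lemma deals with repeated coordinates.

**Lemma 1.** *Fix $0<\beta<\alpha<1$. Let $\mu_1,\dots,\mu_\ell$ be positive integers with sum at most $n$, and let $X_1,\dots,X_\ell$ be independent Bernoulli$(\beta)$ variables. Then*
$$\Pr\Big[\sum_i\mu_iX_i\ge\alpha\sum_i\mu_i\Big]\ge e^{-nD(\alpha\|\beta)-O(\ln(n+1))}.$$

*Proof.* By averaging, every outcome with at least $\alpha\ell$ ones has a cyclic shift in the event. Shifts preserve probability, so the event has probability at least $\ell^{-1}\Pr[\mathrm{Bin}(\ell,\beta)\ge\alpha\ell]$. Apply the standard lower bound on binomial tails, and $\ell\le n$. ∎

## 3 Technical overview

**The lower bound.** Start with a random linear code over $\mathbb F_p$, and extend scalars to a much larger field. Then pass to a hyperplane that contains no nonzero scalar multiple of an original codeword. This reduces the largest fraction of zeros in a nonzero codeword to about $1/p^2$.

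Every nonzero original codeword, suitably rescaled, lies in a single coset of the hyperplane. So the light codewords in any puncturing of the $p$-ary code become a list around one received word.

We therefore need a $p$-ary code with no puncturing that beats the Gilbert–Varshamov bound. In dimension $K$, a second moment argument shows that one puncturing of a random code beats the bound with exponentially small probability. That is too weak for a union bound over all puncturings, so we improve the estimate to $e^{-\Omega(K^2)}$. To do so, we follow the row-by-row covering arguments of Cohen [Coh83] and Blinovsky [Bli87]. Their steps have exponentially small failure probability when very little or nearly all of the space is covered. We skip the intermediate range using concentration of measure.

**The upper bound.** As in [RW14] and [LP20], we detect a bad list through its random sublists. A coordinate where a fraction $\phi$ of the list agrees produces collisions in a sublist of size about $1/\phi$. There are about $\log(1/\varepsilon)$ relevant scales of $\phi$, and a separate union bound at each scale pays for the size of the code each time.

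We pay only once. A tuple of length $2^t$ is a pair of tuples of length $2^{t-1}$, and we carry a probability distribution on tuples up the resulting binary tree. This is modelled on the entropy bound for priority encoding transmission [ABELS96].

For linear codes, we count agreement patterns in place of codewords, in the spirit of zero-pattern bounds [RBG01]. The number of independent equations introduced over the whole tree is at most the dimension of the space of tuples. This removes the dependence on $q$.

## 4 Main theorems

**Theorem 1.** *Fix a prime power $p$, a radius $0<\rho<1-1/p$, and $0<\eta\le1/2$. For all sufficiently large $k$ and every $q=p^d$ with $d\ge k+1$, there is a linear code $\mathcal C$ over $\mathbb F_q$ of dimension $k$, block length $O_{p,\eta}(k)$ and distance at least $1-1/p^2-\eta$ with the following property. Every puncturing of $\mathcal C$, of any length $n$, has at least*
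$$p^{\,(1-\eta)k-(1-H_p(\rho))n}$$
*codewords in some ball of radius $\rho$.*

**Theorem 2.** *There are absolute constants $C_0,c_0>0$ such that the following holds. Let $0<\varepsilon<\alpha\le1$ and $\Delta=(\alpha-\varepsilon)\ln(\alpha/\varepsilon)$. Let $\mathcal C$ have distance at least $1-\varepsilon^2$. Suppose that either*

*(a) $n\Delta\ge C_0\ln|\mathcal C|$, or*

*(b) $\mathcal C$ is linear of dimension $k$ and $n\Delta\ge C_0\,k\ln\frac1{\varepsilon(\alpha-\varepsilon)}$.*

*Then, with probability at least $1-4e^{-c_0n\Delta}$, a random puncturing of length $n$ is injective, and every set of at least $4/(\alpha-\varepsilon)$ codewords has average agreement less than $\alpha$ with every received word. In particular, the puncturing is $(1-\alpha,4/(\alpha-\varepsilon))$-list decodable.*

### 4.1 Consequences: the optimal puncturing rate

Without linearity, the standard example for tightness of the Johnson bound (see [GRS00]) shows that part (a) is optimal.

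**Proposition 1.** *Let $2\varepsilon\le\alpha<1$ and $q\ge1+2/\varepsilon^2$. For all large $N$, there is a $q$-ary code of size $N$ and distance at least $1-\varepsilon^2$ such that every puncturing of length $n\le\ln N/(4\alpha\ln(\alpha/\varepsilon))$ has $N^{1/3}$ codewords in some ball of radius $1-\alpha$.*

Let $R_{\rm lin}(\varepsilon,\alpha)$ be the supremum of the rates $R$ for which there is an $L$ with the following property: every linear code of distance at least $1-\varepsilon^2$ and sufficiently large dimension, over any finite field, has a $(1-\alpha,L)$-list decodable puncturing of rate at least $R$. Define $R_q(\varepsilon,\alpha)$ in the same way for arbitrary $q$-ary codes with sufficiently many codewords.

**Corollary 1.** *For $2\varepsilon\le\alpha<1$ and $q\ge1+2/\varepsilon^2$, with absolute implied constants,*
$$R_{\rm lin}(\varepsilon,\alpha)=\Theta\left(\frac{\alpha\ln(\alpha/\varepsilon)}{\ln(1/\varepsilon)}\right),\qquad R_q(\varepsilon,\alpha)=\Theta\left(\frac{\alpha\ln(\alpha/\varepsilon)}{\ln q}\right).$$
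*The same formulas hold if lists of subexponential size are allowed.*

*Proof.* Here $\Delta\ge\frac\alpha2\ln(\alpha/\varepsilon)$ and $\varepsilon(\alpha-\varepsilon)\ge\varepsilon^2$, so Theorem 2 achieves both rates. Proposition 1 bounds $R_q$ from above.

For $R_{\rm lin}$, let $p$ be a power of two with $\varepsilon/2\le1/p<\varepsilon$. Apply Theorem 1 with $\rho=1-\alpha$ and arbitrarily small $\eta$. At any fixed rate above $1-H_p(1-\alpha)$, the lists are exponentially large. By (1),
$$1-H_p(1-\alpha)\le\frac{\alpha\ln(\alpha p)}{\ln p}\le\frac{2\alpha\ln(\alpha/\varepsilon)}{\ln(1/\varepsilon)}.\qquad∎$$

Consequently, for small $\alpha$, distance guarantees puncturings of rate $\Omega(\alpha)$ for all linear codes precisely when it is at least $1-\alpha^{2+\Omega(1)}$.

### 4.2 Fields of polynomial size

For random puncturings, the logarithmic loss already occurs for an explicit code over a field of size $\varepsilon^{-11}$. Take $k=10$ and $\varepsilon=1/p$ below.

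**Proposition 2.** *Let $p\ge7$ be a prime power, $k\ge10$ and $q=p^{k+1}$. There is an explicit linear code over $\mathbb F_q$ of dimension $k$ and distance at least $1-1/p^2$ with the following property. If $n\le kp\ln p/52$, then with probability at least $1-4p^{-k/2}$, a random puncturing of length $n$ has at least $p^{k/2}/2$ codewords in a ball of radius $1-5/p$.*

Both propositions are proved in Appendix A.

## 5 Proof of Theorem 1: reduction to a small field

Put $K=k+1$ and $q=p^d$ with $d\ge K$. Choose $\beta\in\mathbb F_q^K$ whose entries are linearly independent over $\mathbb F_p$. For $G\in\mathbb F_p^{K\times m}$, define
$$\mathcal C(G)=\{xG:\ x\in\mathbb F_q^K,\ \langle\beta,x\rangle=0\}.$$
When the columns of $G$ are all the vectors of $\mathbb F_p^K$ and $d=K$, this is a coordinate form of the hyperplane example of [BKR10].

**Lemma 2.** *Let $\delta<1$. Suppose that, for all linearly independent $y,y'\in\mathbb F_p^K$, the words $yG$ and $y'G$ have at most $\delta m$ common zeros. Then $\mathcal C(G)$ has dimension $k$ and distance at least $1-\delta$.*

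*Moreover, there is a word $z$ with the following property. Each one-dimensional subspace $\mathbb F_py\subseteq\mathbb F_p^K$ gives a different codeword $c_y$, and $c_y$ agrees with $z$ exactly at the zeros of $yG$.*

*Proof.* For nonzero $y\in\mathbb F_p^K$ we have $\langle\beta,y\rangle\neq0$. So a nonzero $x$ with $\langle\beta,x\rangle=0$ is not a scalar multiple of a vector over $\mathbb F_p$.

Write $x=\sum_i\omega_iy_i$, where the $\omega_i$ form a basis of $\mathbb F_q$ over $\mathbb F_p$ and $y_i\in\mathbb F_p^K$. Two of the $y_i$ are then linearly independent. Every zero of $xG$ is a zero of all the $y_iG$, which proves the first claim.

Fix $x_0$ with $\langle\beta,x_0\rangle=1$, and set
$$z=x_0G,\qquad c_y=\Big(x_0-\frac{y}{\langle\beta,y\rangle}\Big)G\in\mathcal C(G).$$
Then $z-c_y=yG/\langle\beta,y\rangle$. Finally, $c_y=c_{y'}$ forces $y$ and $y'$ to be proportional. ∎

The main step is the following theorem. It implies that no puncturing of a typical random linear code beats the Gilbert–Varshamov bound by a constant in the rate.

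**Theorem 3.** *Fix $p$, $0<\rho<1-1/p$ and $0<\eta<1$, and put $R=1-H_p(\rho)$. There is $c_1>0$, depending on these parameters, such that the following holds for large $K$ and all $m\le e^{c_1K}$. With probability at least $1-e^{-c_1K^2}$ over a uniform $G\in\mathbb F_p^{K\times m}$, for every $n$ and every $S\in[m]^n$,*
$$\big|\{y\in\mathbb F_p^K:\ \mathrm{wt}((yG)_S)\le\rho\}\big|\ge p^{(1-\eta)K-Rn}. \tag{2}$$

### 5.1 Proof of Theorem 1 from Theorem 3

Take $m=\lceil2K\ln p/\eta^2\rceil$ and a uniform $G$. For independent $y,y'$, each column is a common zero with probability $1/p^2$. By Hoeffding's inequality, the hypothesis of Lemma 2 with $\delta=1/p^2+\eta$ fails with probability at most $p^{2K}e^{-2\eta^2m}=o(1)$.

Fix a $G$ that satisfies this hypothesis and also Theorem 3 with $\eta/2$ in place of $\eta$. For every $S$, the ball of radius $\rho$ around $z_S$ contains at least
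$$\frac{p^{(1-\eta/2)K-Rn}-1}{p-1}$$
codewords. For large $k$, this is at least $p^{(1-\eta)k-Rn}$ whenever the latter is at least $1$. Otherwise there is nothing to prove. ∎

### 5.2 Proof of Theorem 3: a covering argument

Put $\theta=\eta/6$. The vector $y=0$ gives (2) when $Rn\ge(1-\eta)K$. The kernel of $y\mapsto(yG)_S$ gives it when $n\le\theta K$. So assume
$$\theta K<n<(1-\eta)K/R.$$
We show that each such $S$ fails with probability $e^{-\Omega(K^2)}$. There are at most $(K/R)m^{K/R}$ choices of $S$, so a union bound then finishes the proof.

**Repeated coordinates.** Let $\mu_i$ be the multiplicity of $i$ in $S$, and put $\mu=1/(\theta R)$. At most $\theta K$ coordinates have $\mu_i>\mu$. Condition on the corresponding columns of $G$. The messages vanishing on these columns form a space with a basis $y_1,\dots,y_{K'}$, where $K'\ge(1-\theta)K$.

Let $I=\{i:1\le\mu_i\le\mu\}$. If $I$ is empty, we are done. Otherwise the restrictions $g_a=(y_aG)|_I$ are independent and uniform in $\mathbb F_p^I$. Define
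$$\|v\|=\sum_{i\in I}\mu_i\mathbf 1[v_i\ne0],\qquad \mathcal B(s)=\{v\in\mathbb F_p^I:\|v\|\le sn\}.$$

Choose $0<\sigma<\rho$ with $1-H_p(\rho-\sigma)\le(1+\theta)R$. By Lemma 1, the set $\mathcal B(\rho-\sigma)$ has density at least $p^{-Rn-2\theta K}$ for large $K$. Put
$$\xi=\exp\big(-\sigma^2\theta K/(2\mu)\big).$$
We will use twice that, if $X$ has density $x$ and $g$ is uniform, then $X\cap(X+g)$ has expected density $x^2$.

**Step 1: growth.** Let $X_0=\mathcal B(\rho-\sigma)$ and $X_a=X_{a-1}+\mathbb F_pg_a$, and let $x_a$ be the density of $X_a$. Call step $a$ *bad* if $x_{a-1}<\xi$ and $x_a<p(1-\sqrt\xi)x_{a-1}$.

The set $X_a$ is a union of $p$ translates of $X_{a-1}$. Given the past, their pairwise intersections have expected total density $\binom p2x_{a-1}^2$. By inclusion–exclusion and Markov's inequality, step $a$ is bad with conditional probability at most $p\sqrt\xi$.

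Take $K_1=\lceil Rn+3\theta K\rceil$ steps. The probability that at least $\theta K/2$ of them are bad is at most
$$2^K(p\sqrt\xi)^{\theta K/2}=e^{-\Omega(K^2)}.$$
Outside this event, $x_{K_1}\ge\xi$. Indeed, otherwise every step that is not bad multiplies the density by at least $p(1-\sqrt\xi)$, giving $x_{K_1}\ge p^{\theta K/2}(1-\sqrt\xi)^K>1$.

**Step 2: enlarging the radius.** For uniform $v$, let $f(v)=\min_{x\in X_{K_1}}\|v-x\|$. Since $\sum_{i\in I}\mu_i^2\le\mu n$, McDiarmid's inequality bounds each one-sided deviation of size $\sigma n/2$ by $\exp(-\sigma^2n/(2\mu))<\xi$.

But $\Pr[f=0]\ge\xi$. Hence $\mathbb Ef<\sigma n/2$, and so $\Pr[f>\sigma n]<\xi$. Thus
$$U_a=\mathbb F_p^I\setminus\big(\mathcal B(\rho)+\mathrm{span}(g_1,\dots,g_a)\big)$$
has density less than $\xi$ when $a=K_1$.

**Step 3: covering the rest.** We have $U_a\subseteq U_{a-1}\cap(U_{a-1}+g_a)$. By Markov's inequality, for $a>K_1$ we have $|U_a|\le\sqrt\xi\,|U_{a-1}|$, except with conditional probability $\sqrt\xi$.

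Take $\lceil\theta K\rceil$ more steps, reaching $K_2\le Rn+4\theta K+2\le K'$. Except with probability $2^K\xi^{\theta K/4}=e^{-\Omega(K^2)}$, at least $\theta K/2$ of these steps succeed. The density of $U_{K_2}$ is then at most $\xi^{\theta K/4}<p^{-n}$, so $U_{K_2}$ is empty.

Consequently, every choice of coefficients for $g_{K_2+1},\dots,g_{K'}$ extends to a linear combination of all the $g_a$ that lies in $\mathcal B(\rho)$. This gives at least
$$p^{K'-K_2}\ge p^{(1-5\theta)K-Rn-2}\ge p^{(1-\eta)K-Rn}$$
messages counted in (2). ∎

## 6 Proof of Theorem 2: one union bound for all scales

Let $\mathcal C\subseteq\Sigma^m$ have distance at least $1-\varepsilon^2$. Say that $c,c'$ **collide** at $x\in[m]$ if $c\ne c'$ and $c(x)=c'(x)$. For a nonempty $\Lambda\subseteq\mathcal C$, let $u(x)$ be the probability that two independent uniform elements of $\Lambda$ collide at $x$. Put
$$r(x)=\frac{\sqrt{u(x)}}{\varepsilon},\qquad r_j=r(S_j),\qquad \bar r=\frac1n\sum_{j=1}^nr_j.$$
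The distance hypothesis gives $\mathbb E_x\,r(x)^2\le1$ for uniform $x$.

If the most frequent symbol of $\Lambda$ at $x$ occurs $s$ times, then $u(x)\ge s(s-1)/|\Lambda|^2$. Hence
$$(s-1)/|\Lambda|\le\sqrt{u(x)}. \tag{3}$$
It follows that the average agreement of the punctured list with any received word is at most
$$\varepsilon\bar r+1/|\Lambda|. \tag{4}$$
Our goal is to bound $\bar r$ for all $\Lambda$ simultaneously.

### 6.1 Describing tuples

A **description scheme** of depth $T$ assigns a *type* $P$ of level $t$ to each tuple in $\mathcal C^{2^t}$, for $0\le t\le T$. The type must determine which pairs of entries collide at each $x$. For $t\ge1$, it must also determine the types $P',P''$ of the two halves of the tuple.

Each type has a weight $w(P)>0$. The weights at level $0$ sum to at most $1$, and so do the weights of the types with any given pair of halves.

Set $W(P)=w(P)$ at level $0$, and $W(P)=w(P)W(P')W(P'')$ at higher levels. The scheme has **cost** at most $\kappa$ if $W(P)\ge e^{-2^t\kappa}$ for every type of every level $t$. By induction, $\sum_PW(P)\le1$ at each level. So there are at most $e^{2^t\kappa}$ types of level $t$.

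**Lemma 3.** *For every $T$, every code has a scheme of depth $T$ and cost at most $\ln|\mathcal C|$. A linear code of dimension $k$ and length $m$ has one of cost at most $k\ln(e4^Tm/k)$.*

*Proof.* For the first claim, let each tuple be its own type. Use weight $1/|\mathcal C|$ at level $0$ and weight $1$ at higher levels.

For the second, let the type of $(c_1,\dots,c_{2^t})$ be the set of equations $c_a(x)=c_b(x)$, with $a<b$, that it satisfies. There are at most $M=4^Tm$ possible equations. Level $0$ has a single type, to which we give weight $1$.

Let $V(P)\subseteq\mathcal C^{2^t}$ be the solution space of $P$. It determines $P$, because some element of $V(P)$ satisfies no other equation.

Let $\delta(P)$ be the codimension of $V(P)$ in $V(P')\times V(P'')$. Within this product, $V(P)$ is cut out by $\delta(P)$ of the equations. So at most $\binom M\delta$ types with given halves have $\delta(P)=\delta$. Set
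$$w(P)=e^{-k}(k/M)^{\delta(P)}.$$
For given halves, these weights sum to at most $e^{-k}(1+k/M)^M\le1$. The codimensions in the binary tree below $P$ add up to $2^tk-\dim V(P)\le2^tk$. Therefore $W(P)\ge e^{-2^tk}(k/M)^{2^tk}$. ∎

### 6.2 The union bound

Given $\Lambda$, let $P_t$ denote the type of a tuple of $2^t$ independent uniform elements of $\Lambda$, and let $\mathbb E_\Lambda$ denote expectation over this tuple.

**Lemma 4.** *Fix a scheme of depth $T$ and cost at most $\kappa$, where $\kappa\ge1$. For $1\le t\le T$, fix a positive function $F_t(P,x)$ of a level-$t$ type and a coordinate, and put $a_t(P)=\mathbb E_xF_t(P,x)$. With probability at least $1-e^{-\kappa}$ over $S$, for all $\Lambda$ and all disjoint $J_1,\dots,J_T\subseteq[n]$,*
$$\sum_{t=1}^T2^{-t}\,\mathbb E_\Lambda\Big[\sum_{j\in J_t}\ln F_t(P_t,S_j)-n\,a_t(P_t)\Big]\le3\kappa.$$

*Proof.* Given the sets $J_t$, put $\Gamma_t(P)=e^{-na_t(P)}\prod_{j\in J_t}F_t(P,S_j)$. Let $\nu_0=w$ on level $0$, and define recursively
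$$\nu_t(P)=\frac{w(P)\,\nu_{t-1}(P')\,\nu_{t-1}(P'')\,\Gamma_t(P)}{Z_t},$$
where $Z_t$ normalizes $\nu_t$ to a probability distribution.

Fix $J_1,\dots,J_{t-1}$ and condition on the samples they index. This fixes $\nu_{t-1}$ and $Z_1,\dots,Z_{t-1}$, while the other samples remain independent and uniform. Summing over all $J_t$ disjoint from the earlier sets gives
$$\sum_{J_t}\mathbb E\,\Gamma_t(P)\le e^{-na_t(P)}(1+a_t(P))^n\le1.$$
By the condition on the weights, $\sum_{J_t}\mathbb EZ_t\le1$ under the same conditioning. Induction now gives
$$\mathbb E\sum_{J_1,\dots,J_t}Z_1\cdots Z_t\le1.$$

By Markov's inequality, with probability at least $1-e^{-\kappa}$ we have $\sum_{s\le t}\ln Z_s\le\kappa+t\ln2$ for all $t$ and all choices of sets. The sum $\sum_t2^{-t}\ln Z_t$ is a nonnegative combination of these partial sums. Hence
$$\sum_{t=1}^T2^{-t}\ln Z_t\le\kappa/2+\ln2. \tag{5}$$

Now fix any $\Lambda$, and let $\Phi_t=-2^{-t}\mathbb E_\Lambda\ln\nu_t(P_t)\ge0$. Both halves of $P_t$ are distributed as $P_{t-1}$, so
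$$\Phi_t=\Phi_{t-1}+2^{-t}\Big(\mathbb E_\Lambda\ln\frac1{w(P_t)}-\mathbb E_\Lambda\ln\Gamma_t(P_t)+\ln Z_t\Big).$$
For the same reason,
$$\sum_{t=0}^T2^{-t}\,\mathbb E_\Lambda\ln\frac1{w(P_t)}=2^{-T}\,\mathbb E_\Lambda\ln\frac1{W(P_T)}\le\kappa.$$
Sum the recursion and use $\Phi_T\ge0$ and (5). This gives $\sum_t2^{-t}\mathbb E_\Lambda\ln\Gamma_t(P_t)\le\frac32\kappa+\ln2\le3\kappa$. ∎

### 6.3 Heavy and light coordinates

**Lemma 5.** *Suppose that $B:=2^T\varepsilon\ge512$, and that $\mathcal C$ has a scheme of depth $T$ and cost at most $\kappa$, where $\kappa\ge1$. Put $h=2^T\kappa/n$. With probability at least $1-2e^{-\kappa}$, every $\Lambda$ satisfies*
$$\bar r\le1+5/B+C_1h\qquad\text{and}\qquad\bar r\ln\bar r\le C_1(1+h),$$
*where $C_1$ is an absolute constant.*

*Proof.* Let $A=2^{22}$, $b_t=2^{T-t}$, and $v=\mathbb E_x(r(x)-1)^2\le2$.

We estimate $r^2$ by counting collisions, as in [GR00]. For $t\ge1$, let $Y_t(P,x)$ be $\varepsilon^{-2}$ times the fraction of pairs that collide at $x$ in a tuple of type $P$. For fixed $x$, write $r=r(x)$ and $Y_t=Y_t(P_t,x)$. Then
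$$\mathbb E_\Lambda Y_t=r^2,\qquad \mathrm{Var}_\Lambda Y_t\le4r^2(b_t/B)^2+4r^3\,b_t/B. \tag{6}$$
To see the variance bound, put $\ell=2^t$. Each pair collides with probability $u=u(x)$, and disjoint pairs are independent. By (3), two pairs sharing one entry both collide with probability at most $u^{3/2}$. So the fraction of colliding pairs has variance at most
$$\binom\ell2^{-1}\big(u+2(\ell-2)u^{3/2}\big)\le\frac{4u}{\ell^2}+\frac{4u^{3/2}}{\ell}.$$
Divide by $\varepsilon^4$ and use $\ell\varepsilon=B/b_t$.

**Heavy coordinates.** For $1\le t\le T-22$, let $J_t=\{j:b_t\le r_j<2b_t\}$. Since $r\le1/\varepsilon<2^T$, these sets partition $\{j:r_j\ge A\}$. (If $T\le22$, that set is empty and (7) below is trivial.) Writing $b=b_t\ge A$, define
$$F_t(P,x)=\begin{cases}b^{1/2}&\text{if }Y_t(P,x)\ge b^2/2,\\ b^{-3/2}/B&\text{otherwise.}\end{cases}$$

If $r\ge b$, then (6) gives $\mathrm{Var}_\Lambda Y_t\le8r^4/B$. By Chebyshev's inequality, $\Pr[Y_t<b^2/2]\le32/B$. Thus for $j\in J_t$,
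$$\mathbb E_\Lambda\ln F_t(P_t,S_j)\ge\frac12\ln b-\frac{32}B\ln(Bb^2)\ge\frac14\ln b\ge\frac{r_j\ln r_j}{16\,b}.$$

Next we bound $\mathbb E_\Lambda a_t(P_t)$, distinguishing two kinds of $x$.

- If $r\le2$, then (6) gives $\mathrm{Var}_\Lambda Y_t\le b^2/(16B)$. By Chebyshev's inequality, $\Pr[Y_t\ge b^2/2]\le1/(Bb^2)$.
- If $r>2$, Markov's inequality gives $\Pr[Y_t\ge b^2/2]\le2r^2/b^2\le8(r-1)^2/b^2$.

Averaging over $x$ yields $\mathbb E_\Lambda a_t(P_t)\le(8v+2/B)\,b^{-3/2}$.

Apply Lemma 4 to the first $T-22$ levels, and multiply its conclusion by $16\cdot2^T/n$. Since $\sum_tb_t^{-1/2}\le4/\sqrt A$, with probability at least $1-e^{-\kappa}$ every $\Lambda$ satisfies
$$\frac1n\sum_{j:\,r_j\ge A}r_j\ln r_j\le48h+\frac{64}{\sqrt A}\Big(8v+\frac2B\Big)\le48h+\frac v4+\frac1B. \tag{7}$$

**Light coordinates.** Let $f(P,x)=\min(\sqrt{Y_T(P,x)},2A)$, $\lambda=1/(2A)$, and $F=e^{\lambda(f-1)}$. There are at most $e^{2^T\kappa}$ types of level $T$. By Markov's inequality and a union bound, with probability at least $1-e^{-\kappa}$ each of them satisfies
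$$\lambda\sum_{j=1}^n\big(f(P,S_j)-1\big)-n\big(\mathbb E_xF(P,x)-1\big)\le2^{T+1}\kappa. \tag{8}$$

Use $e^s\le1+s+s^2$ for $|s|\le1$, and $\lambda\le1/4$. This gives $F-1\le\lambda(f^2/4+f/2-3/4)$. Since $\mathbb E_\Lambda f^2\le r^2$ and $\mathbb E_\Lambda f\le r$,
$$\mathbb E_x\mathbb E_\Lambda F-1\le\lambda\,\mathbb E_x\Big[\frac{r^2-1}2-\frac{(r-1)^2}4\Big]\le-\frac{\lambda v}4.$$

We claim that $\mathbb E_\Lambda f\ge r-4/B$ whenever $r<A$. This is trivial if $r\le1/B$. Otherwise $y=Y_T/r^2$ has mean $1$ and, by (6), variance at most $8/(rB)$. The claim then follows from $f\ge r\min(\sqrt y,2)$ and the elementary inequality
$$\min(\sqrt y,2)\ge1+\frac{y-1}2-\frac{(y-1)^2}2\qquad(y\ge0).$$

Average (8) over $P=P_T$ and divide by $\lambda n$. Since $f\ge0$, we obtain
$$\frac1n\sum_{j:\,r_j<A}r_j\le1-\frac v4+\frac4B+4Ah. \tag{9}$$

Adding (7) and (9) cancels $v$ and proves the first bound. For the second, convexity and (7) give $\bar r\ln\bar r\le A\ln A+48h+1$. ∎

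### 6.4 Completing the proof

**Lemma 6.** *There are absolute constants $0<c_2\le1/2$ and $C_2$ such that, for all $0<\varepsilon<\alpha\le1$, some $T\ge1$ with $2^T\le C_2/(\varepsilon(\alpha-\varepsilon))$ has the following property. Suppose that $\mathcal C$ has distance at least $1-\varepsilon^2$ and a scheme of depth $T$ and cost at most $\kappa=c_2n\Delta$. Then, with probability at least $1-3e^{-\kappa}$, a random puncturing is injective, and every set of at least $2/(\alpha-\varepsilon)$ codewords has average agreement less than $\alpha$ with every received word.*

*Proof.* We may assume $\kappa\ge1$. Put $a=\alpha/\varepsilon$, so that $h=c_2B(a-1)\ln a$ in Lemma 5. Fix a large absolute constant $a_0$, and then a sufficiently small $c_2$.

If $a\ge a_0$, choose $T$ with $512\le B<1024$. The second bound of Lemma 5 gives
$$\bar r\ln\bar r\le C_1+1024\,C_1c_2\,a\ln a\le\frac a4\ln\frac a4,$$
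so $\bar r\le a/4$.

If $a<a_0$, choose $T$ with $512a_0\le B(a-1)<1024a_0$. The first bound, together with $\ln a\le a-1$, gives
$$\bar r\le1+(a-1)\Big(\frac1{100}+1024\,a_0C_1c_2\Big)\le1+\frac{a-1}4.$$

In both cases $2^T=B/\varepsilon$ satisfies the stated bound, and $\varepsilon\bar r\le\varepsilon+(\alpha-\varepsilon)/4$. Now (4) gives the claim about agreement.

Finally, there are at most $e^{2\kappa}$ types of pairs. Distinct codewords of a given type agree on all of $S$ with probability at most $\varepsilon^{2n}\le e^{-2n\Delta}$. So injectivity fails with probability at most $e^{2\kappa-2n\Delta}\le e^{-\kappa}$. ∎

**Proof of Theorem 2(a).** Combine Lemmas 3 and 6, with $C_0\ge1/c_2$. ∎

**Proof of Theorem 2(b).** The cost in Lemma 3 depends on the block length, so we first sample an intermediate code. Put
$$\gamma=\varepsilon(\alpha-\varepsilon)\le\tfrac14,\qquad \varepsilon'=\sqrt{\alpha\varepsilon},\qquad m'=\Big\lceil\frac{16n}{c_2\gamma^3}\Big\rceil.$$
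Then $\varepsilon'^2=\varepsilon^2+\gamma$ and $\alpha-\varepsilon'\ge(\alpha-\varepsilon)/2$. Hence the value $\Delta'$ associated with $(\varepsilon',\alpha)$ is at least $\Delta/4$. We also have $\gamma^2\le\Delta\le1/\gamma$.

Let $T$ be the depth given by Lemma 6 for $(\varepsilon',\alpha)$, so that $4^T=O(\gamma^{-2})$. Put $y=n\Delta/k\ge C_0\ln(1/\gamma)$. Then $m'/k=O(y\gamma^{-5})$, and for large enough $C_0$,
$$k\ln(e4^Tm'/k)\le k\big(\ln y+7\ln(1/\gamma)+O(1)\big)\le c_2n\Delta/4. \tag{10}$$

Choose $S'\in[m]^{m'}$ uniformly. We claim that, with probability at least $1-e^{-n\Delta}$, every nonzero codeword has at most $\varepsilon'^2m'$ zeros on $S'$.

For each $I\subseteq[m']$ with $|I|<k$, choose a nonzero $c_I\in\mathcal C$ that vanishes at $S'_i$ for all $i\in I$, as a function of those samples alone. The zeros on $S'$ of any nonzero codeword are among the zeros of some $c_I$: take $I$ to index a basis of the generator columns at those zeros.

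We have $k\le n\Delta\le\gamma m'/2$. So Hoeffding's inequality, applied to the samples outside $I$, shows that $c_I$ has more than $(\varepsilon^2+\gamma)m'$ zeros with probability at most $e^{-\gamma^2m'/2}\le e^{-2n\Delta}$. By (10), there are at most $(em'/k)^k\le e^{n\Delta}$ sets $I$. This proves the claim.

Fix an $S'$ as in the claim. Then $\mathcal C_{S'}$ has dimension $k$ and distance at least $1-\varepsilon'^2$. By (10) and Lemmas 3 and 6, its random puncturing of length $n$ satisfies the conclusion of the theorem, except with probability $3e^{-c_2n\Delta/4}$.

As in [FKS22], we now condition on the $n$ indices drawn from $[m']$ being distinct. This event has probability at least $e^{-2n^2/m'}\ge e^{-c_2n\Delta/8}$, so the conditional failure probability is at most $3e^{-c_2n\Delta/8}$.

When the indices are distinct and $S'$ is uniform, the composite of the two puncturings is uniform in $[m]^n$. The total failure probability is therefore at most $4e^{-c_2n\Delta/8}$. ∎

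## 7 Conclusion and future work

For mother codes of distance $1-\varepsilon^2$ and radius $1-5\varepsilon$, exactly one logarithm in the rate of [RW14] is necessary in the worst case. It is $\log(1/\varepsilon)$ for linear codes and $\log q$ for arbitrary codes. Choosing the coordinates optimally improves the worst-case rate by at most a constant factor over choosing them at random.

Our linear examples need $\log q$ to grow with the dimension. We do not know whether the loss persists over a fixed field as the dimension tends to infinity, or over prime fields. It would also be interesting to decide whether any logarithm beyond that in the capacity is needed when $q<1/\varepsilon^2$ and the distance is $1-1/q-\varepsilon^2$.

## A Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Choose $N$ words of length $m=\lceil32\ln N/\varepsilon^4\rceil$, with all symbols independent. Each symbol is $0$ with probability $\varepsilon/2$, and is otherwise uniform among the other $q-1$ values. Two words agree at a coordinate with probability at most $\varepsilon^2/4+1/(q-1)\le3\varepsilon^2/4$. By Hoeffding's inequality and a union bound, the distance is at least $1-\varepsilon^2$ with probability $1-o(1)$.

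Fix $S$ of length $n\le\ln N/(4\alpha\ln(\alpha/\varepsilon))$. By (1), $nD(\alpha\|\varepsilon/2)\le\frac12\ln N$. By Lemma 1, each word independently has at least $\alpha n$ zeros on $S$ with probability at least $N^{-1/2-o(1)}$.

By a Chernoff bound, at least $N^{1/3}$ words do so, except with probability $\exp(-N^{1/3})$. These words lie within distance $1-\alpha$ of the zero word. There are only $\exp(O(\ln N\ln\ln N))$ choices of $S$, so a union bound completes the proof. ∎

**Proof of Proposition 2.** Let the columns of $G$ be all the vectors of $\mathbb F_p^{k+1}$. Lemma 2 applies with $\delta=1/p^2$.

Choose one representative $y$ of each one-dimensional subspace of $\mathbb F_p^{k+1}$; there are at least $p^k$ of them. For random $S$, the words $(yG)_S$ are uniform in $\mathbb F_p^n$ and pairwise independent. Let $\pi$ be the probability that such a word has at least $s=\lceil5n/p\rceil$ zeros.

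If $n<p$, then $s\le5$ and $\pi\ge p^{-5}\ge p^{-k/2}$. If $n\ge p$, then $s\le10n/p$, and
$$\pi\ge\binom ns p^{-s}\Big(1-\frac1p\Big)^n\ge10^{-10n/p}e^{-2n/p}\ge e^{-26n/p}\ge p^{-k/2}.$$

So the number of representatives with at least $s$ zeros has mean at least $p^{k/2}$, and its variance is at most its mean. By Chebyshev's inequality, it is at least $p^{k/2}/2$ with probability at least $1-4p^{-k/2}$. By Lemma 2, the corresponding codewords $c_y$ are distinct, and their puncturings lie within distance $1-5/p$ of $z_S$. ∎
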